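\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\allowdisplaybreaks[1]
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}\ }

\begin{document}
\title{Geometric nonlinearity closes the gap between passive and active suspension for a quarter-car on a Brownian road}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bioinspired X-shaped struts serve as reference models in suspension control because their geometric nonlinearity is believed to be beneficial. This paper determines how large such a benefit can be for the linear quarter-car with known parameters, an undamped tyre and white-noise road velocity. The indices are the long-run mean squares of body acceleration, suspension deflection and tyre deflection. Firstly, every causal active suspension is matched in all three indices, up to an arbitrarily small error, by a passive strut of finitely many linear springs and dampers joined by smooth holonomic geometry. The strut has no sensor, power supply or inertia, and it starts from any state, including rest. Secondly, linear passive networks, with inerters and free static stiffness, approach the active optimum of a weighted cost if and only if the tyre weight does not exceed an explicit threshold. Above the threshold nonlinearity is strictly beneficial, by a factor that is unbounded over the weights. Thirdly, struts with only displacement-dependent stiffness and damping, including the X-shaped model, stay a positive distance from the optimum. The first result is an existence theorem for ideal elements, and part of the geometry comes from Nash's embedding theorem.
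\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{vehicle} suspension has to keep the body acceleration, the suspension deflection and the dynamic tyre load small at the same time. Passive suspensions do this with fixed mechanical elements, semi-active ones adjust a damper in real time, and active ones produce a force computed from measurements. For the quarter-car on a random road, the best active compromise is given by linear-quadratic control \cite{thompson,hrovat}. Since actuators, sensors and power supplies are costly, a basic question is how much of this optimum a passive device can reach.

The question has been studied mostly for linear devices. In Ref.~\cite{walker}, constraints were derived that linear passive suspensions obey and active ones need not. The inerter \cite{inerter} made every positive-real admittance available, and the resulting improvements were computed for fixed layouts \cite{wang} and by matrix inequalities \cite{papa}. For general passive plants, special weights make the optimal controller positive real \cite{lozano}. Otherwise the best linear passive controller solves an infinite-dimensional convex problem \cite{scruggs}.

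Another line of work keeps the elements linear and makes the geometry nonlinear. The X-shaped structure of Ref.~\cite{wu}, modelled on an animal leg, was used as a reference model for active suspensions in Ref.~\cite{pan}. Hu et al.~\cite{hu} combined it with the approximation-free control of Ref.~\cite{bech} and reported lower acceleration in simulations. These designs rest on the premise that the nonlinearity of the reference model is beneficial. They leave open whether it is better than every linear network, and how far geometric nonlinearity can go.

Energy alone does not separate passive from active suspensions. With an undamped tyre and white-noise road velocity, the mean power absorbed by the suspension does not depend on its design \cite{clark}. Regenerative and self-powered systems store absorbed energy and use it under electronic control \cite{jolly,nakano}. In Ref.~\cite{sandberg}, nonlinear lossless systems approximate active ones on a finite interval, provided that they are charged in advance. In Ref.~\cite{georgiou}, lossless adjustable springs are built from a movable lever whose position is an external control input. The idea of a store behind a variable transmission is taken from these works. However, a fixed assembly of springs and dampers has no control input and no initial charge. It must compute the control law, charge itself and remain stable indefinitely, using only reciprocal forces. To the best of our knowledge, it was not known that this is possible.

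The contributions, all for the model of Section~II, are as follows. Firstly, such an assembly can reproduce the motion of any linear active suspension in long-run mean square, even if the road roughness varies between known positive bounds (Theorem~1). At constant roughness it therefore matches every causal active suspension in all three indices (Corollary~1). Secondly, let the cost have weights $1,r_1,r_2$ on the mean squares of acceleration, suspension deflection and tyre deflection. Then nonlinear struts improve on all linear passive networks exactly when
\begin{equation}\label{thr}
r_2>\frac{2k_t\sqrt{r_1}}{(\sqrt{m_u}+\sqrt{m_s+m_u})^2},
\end{equation}
where $m_s,m_u$ are the masses and $k_t$ is the tyre stiffness. If a positive static stiffness is prescribed, they do so for all positive weights (Theorem~2). Thirdly, no choice of shape makes the X-shaped model approach the optimum (Theorem~3).

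Section~II formulates the problem. Section~III constructs the strut, proves the main theorem and gives the two comparisons. Section~IV discusses an example, and Section~V concludes.

\section{Problem formulation}
Measured from static equilibrium, the quarter-car obeys
\begin{equation}\label{car}
m_s\ddot z_s=F,\qquad m_u\ddot z_u=-F-k_t(z_u-z_r).
\end{equation}
Here $z_s,z_u,z_r$ are the displacements of the sprung mass, the unsprung mass and the road, and $F$ is the total suspension force. Units are fixed once and for all.

\head{Assumption 1} The constants $m_s,m_u,k_t>0$ are known. As in \eqref{car}, the tyre is linear and undamped and stays in contact with the road. Initial states are deterministic.

\head{Assumption 2} The road satisfies $dz_r=\sigma(t)\,dW$, where $W$ is a standard Brownian motion. The roughness $\sigma$ is progressively measurable, with known bounds $0<\sigma_-\le\sigma(t)\le\sigma_+$.

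\smallskip
Put $d=z_s-z_u$, $\tau=z_u-z_r$, $v=\dot d$, $v_s=\dot z_s$, $v_u=\dot z_u$ and $a=F/m_s$. With $p=(d,v_s,\tau,v_u)^T$, \eqref{car} becomes
\begin{equation}\label{ss}
dp=(Ap+BF)\,dt+b\,dz_r,\qquad b=(0,0,-1,0)^T.
\end{equation}
Let $\cL$ denote the drift given by It\^o's formula. The energy $\cE=\frac12(m_sv_s^2+m_uv_u^2+k_t\tau^2)$ satisfies
\begin{equation}\label{pow}
\cL\cE=Fv+\tfrac12k_t\sigma^2 ,
\end{equation}
which is the power invariance of Ref.~\cite{clark}. Write
\[
\av{f}_T=\frac1T\int_0^T\E f\,dt,\qquad \av f=\limsup_{T\to\infty}\av f_T .
\]
The indices are $\av{a^2},\av{d^2},\av{\tau^2}$, and the cost is
\begin{equation}\label{cost}
J=\av{a^2+r_1d^2+r_2\tau^2},\qquad r_1,r_2>0 .
\end{equation}
The transfer function from $\dot z_r$ to a signal $f$ is denoted by $G_f$, and $\|\cdot\|$ is the $H_2$ norm.

\head{Definition 1} An \emph{active suspension} is any progressively measurable force with $\E\int_0^TF^2dt<\infty$ for all $T$. A \emph{linear active suspension} of order $n^\circ$ is a system $dx^\circ=A^\circ x^\circ dt+b^\circ dz_r$ on $\mathbb R^{n^\circ}$, with $A^\circ$ Hurwitz, whose linear outputs $p^\circ,F^\circ$ have transfer functions satisfying $sG_p^\circ=AG_p^\circ+BG_F^\circ+b$.

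\head{Definition 2} A \emph{passive strut} with $n$ internal coordinates has the configuration $q=(d,y)\in\mathbb R\times\mathbb R^n$. It consists of finitely many unit linear springs with extensions $\ell_i(q)$ and unit linear dampers with strokes $\varphi_j(q)$, where $\ell_i,\varphi_j$ are smooth. Its potential energy and dissipation function are
\[
\cU=\tfrac12\sum_i\ell_i^2,\qquad
\cD=\tfrac12\sum_j\dot\varphi_j^2=\tfrac12\dot q^T\mathcal C(q)\dot q ,
\]
with $\mathcal C(q)$ positive definite. Its law is Lagrange's equation
\begin{equation}\label{lag}
\mathcal C(q)\dot q+\nabla\cU(q)=(-F,0,\dots,0)^T .
\end{equation}

Given the motion $d(t)$, the last $n$ rows of \eqref{lag} determine $y$, and the first row determines $F$. Multiplication by $\dot q$ gives
\begin{equation}\label{pass}
\dot\cU=-Fv-2\cD ,
\end{equation}
so the strut is passive. For $n=0$ the law has the form
\begin{equation}\label{X}
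F=-h_1(d)-h_2(d)\,v .
\end{equation}
The bioinspired model of Refs.~\cite{pan,hu} has this form. Its $\ell_i$ are the extensions of the vertical and horizontal springs, and its joint friction acts on an angle $\varphi(d)$. Definition~2 thus uses the same ingredients and allows internal coordinates.

\head{Lemma 1} Let $k>0$ and $z_r=0$. The car is asymptotically stable under $F=-kd-\nu v$ if $\nu>0$. It is also asymptotically stable under $F=-kd-\nu v-\kappa e$, $\dot e=v-e$, if $\nu\ge0$ and $\kappa>0$.

\head{Proof:} Take $\kappa=0$ and omit $e$ in the first case. The positive definite function $\cE+\frac12kd^2+\frac12\kappa e^2$ has derivative $-\nu v^2-\kappa e^2$. On a trajectory where this vanishes, $v=0$ and $F=-kd$ is constant. Since $v_s$ is bounded, $F=d=0$. Then $v_u=v_s$ is constant, so $\tau=0$ and $v_u=\dot\tau=0$. LaSalle's principle applies. \hfill$\square$

\section{Passive strut design and analysis}
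Three standard facts will be used.

\head{Lemma 2} \cite{nash} For every smooth positive definite matrix field $\mathcal C$ on $\mathbb R^{n+1}$ there are finitely many smooth functions $\varphi_j$ with $\mathcal C=\sum_j\nabla\varphi_j\nabla\varphi_j^T$.

\head{Lemma 3} (cf.~\cite{khas}) Let $V\ge0$ be a $C^2$ function of the state of a stochastic differential equation with locally Lipschitz coefficients, and let $C,c>0$. If $V$ is proper and $\cL V\le C$, the solution exists for all time. For such a solution, $\cL V\le C-\Psi$ with $\Psi\ge0$ implies $\av\Psi\le C$, and $\cL V\le C-cV$ implies $\sup_t\E V<\infty$.

\smallskip
The transfer function from $F$ to $d$ in \eqref{ss} has degree four, so the car is controllable and is observable from $d$. Let $P_*$ be the stabilizing Riccati solution for \eqref{cost}, and let $a=-Kp$ be the optimal feedback, with closed-loop matrix $A_*$ \cite{am}. Put $\eta=a+Kp$.

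\head{Lemma 4} Let $\sigma$ be constant and $J^*=\sigma^2b^TP_*b$. Every active suspension satisfies $J\ge J^*+\liminf_{T\to\infty}\av{\eta^2}_T$. For a linear one, $J=J^*+\sigma^2\|G_\eta\|^2$.

\head{Proof:} By It\^o's formula, the average cost on $[0,T]$ equals
\[
J^*+\av{\eta^2}_T+T^{-1}\big(p(0)^TP_*p(0)-\E\,p(T)^TP_*p(T)\big).
\]
Suppose $J<\infty$. By observability, \eqref{ss} can be rewritten as a stable system driven by $d$, $F$ and the road, so $\av{|p|^2}<\infty$. Hence $\E|p(T)|^2$ is bounded along some sequence $T\to\infty$. Both claims follow. \hfill$\square$

\subsection{Internal-model form of the target}
Fix a linear active suspension $(p^\circ,F^\circ)$, called the target, and numbers $k,\varepsilon>0$. A strut senses only $d$, so the target is first rewritten by the Youla parametrization \cite{youla}. Consider the auxiliary car
\begin{equation}\label{aux}
F=-kd-e+u,\qquad \dot e=v-e ,
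\end{equation}
with input $u$ and state $p_b=(p,e)$. Write its drift as $A_bp_b+B_bu$, and put $d=C_bp_b$. The matrix $A_b$ is Hurwitz by Lemma~1. For $u=0$, the transfer function from $\dot z_r$ to $d$ is
\begin{align*}
G_0&=-m_sk_t\,s(s+1)/\Delta_b(s),\\
\Delta_b&=m_ss^2(s+1)(m_us^2+k_t)\\
&\quad+\big((k+1)s+k\big)\big((m_s+m_u)s^2+k_t\big).
\end{align*}

\head{Lemma 5} There is a stable strictly proper $Q$, of degree at most $n^\circ+7$ and with $Q(0)=0$, such that the auxiliary car with $G_u=QG_0$ satisfies
\[
\|G_p-G_p^\circ\|^2+\|G_F-G_F^\circ\|^2\le\varepsilon/(4\sigma_+^2).
\]

\head{Proof:} The input $G_u^\circ=G_F^\circ+(k+\frac s{s+1})G_d^\circ$ reproduces the target exactly. It is stable and strictly proper, of degree at most $n^\circ+1$. For $\epsilon_1>0$ put
\[
\Theta=\frac{s^2}{(s+\epsilon_1)^2(1+\epsilon_1s)^3},\qquad Q=G_u^\circ\,\Theta/G_0 .
\]
The function $\Theta/G_0$ is stable and proper, has degree at most six, and vanishes at $0$. On the imaginary axis $|\Theta|\le1$, and $\Theta\to1$ off the origin as $\epsilon_1\to0$. Thus $\|QG_0-G_u^\circ\|\to0$. The maps from $u$ to $p$ and $F$ are stable and proper, so a small $\epsilon_1$ suffices. \hfill$\square$

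\smallskip
Let $(A_Q,B_Q,C_Q)$ be a minimal realization of $Q$.

\subsection{Proposed theorem and proof}
The strut is designed in three steps. It has three small positive parameters, which will be chosen in the order $\nu,\gamma,\mu$.

\head{Step 1:} The internal coordinates are $y=(y_0,\xi,w)$. Here $y_0,w$ are scalars and $\xi=(\hat p,\zeta)$, where $\hat p\in\mathbb R^5$ and $\zeta$ has the dimension of $A_Q$. Put $e=d-y_0$ and
\begin{equation}\label{U}
2\cU=kd^2+\nu e^2+\nu|\xi|^2+\mu w^2 .
\end{equation}
The last term is a soft \emph{storage spring}, whose force is $N=\mu w$.

\head{Step 2:} Let $\theta(N)\in[0,1]$ be smooth, equal to $0$ for $N\le1$ and to $1$ for $N\ge2$. For $\nu<1$, let $\kappa(N)$ be smooth, equal to $\nu/2$ for $N\le-1$ and to $1$ for $N\ge1$, with $\kappa(0)=\nu$ and $\kappa'>0$ on $(-1,1)$. Then $\varpi(N)=(\kappa(N)-\nu)/N$ extends to a smooth positive function. Define the following smooth functions of $q$:
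\begin{align}
u&=\theta(N-1)\,C_Q\zeta,\qquad g=\varpi(N)\,e-u/N,\notag\\
f&=\frac{\theta(N)}N
\begin{pmatrix}\hat p+A_b\hat p+B_bu\\ \zeta+A_Q\zeta+B_Q(d-C_b\hat p)\end{pmatrix}.\label{fg}
\end{align}

\head{Step 3:} Take the dissipation function
\begin{equation}\label{D}
2\cD=\nu\big(v^2+\dot y_0^2+|\dot\xi|^2\big)+\frac1\gamma\big(\dot w-gv+\nu f^T\dot\xi\big)^2 .
\end{equation}
It is a smooth positive definite quadratic form in $\dot q$. By Lemma~2 it is the dissipation function of finitely many ordinary dampers. Hence \eqref{U} and \eqref{D} define a passive strut.

The force analysis in the Appendix turns \eqref{lag} into
\begin{align}
F&=-kd-\nu v-\kappa(N)e+u,\qquad \dot e=v-e,\label{F}\\
\dot{\hat p}&=-(1-\theta)\hat p+\theta\,(A_b\hat p+B_bu),\label{ph}\\
\dot\zeta&=-(1-\theta)\zeta+\theta\,\big(A_Q\zeta+B_Q(d-C_b\hat p)\big),\label{ze}\\
\dot N&=\mu(\Gamma-\gamma N),\qquad \Gamma=gv-\nu f^T\dot\xi ,\label{N}
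\end{align}
where $\theta=\theta(N)$. Along solutions,
\begin{equation}\label{Dval}
2\cD=\nu(v^2+e^2+|\dot\xi|^2)+\gamma N^2 .
\end{equation}
At rest, \eqref{lag} gives $F=-kd$, so the static stiffness is $k$.

\head{Remark 1:} The last term of \eqref{D} is a variable-ratio transmission with viscous slip. Imposing a nonintegrable constraint by friction is a classical device \cite{eldering}. The strut has three regimes. For $N\le1$ it is a conventional suspension that winds the storage spring. For $1\le N\le3$ the internal model and then its output are switched on. For $N\ge3$ it imitates the target.

\head{Theorem 1:} Let Assumptions 1 and 2 hold. For every linear active suspension $(p^\circ,F^\circ)$ of order $n^\circ$ and all $k,\varepsilon>0$, there is a passive strut with static stiffness $k$ and at most $n^\circ+14$ internal coordinates such that
\begin{equation}\label{main}
\av{\,|p-p^\circ|^2+(F-F^\circ)^2}\le\varepsilon .
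\end{equation}
The same strut works for every initial state of the car and the strut, and for every roughness $\sigma(\cdot)$ in $[\sigma_-,\sigma_+]$.

\smallskip
The proof starts from the linear systems obtained by freezing $N$. With $X=(p,e,\xi)$, equations \eqref{ss} and \eqref{F}--\eqref{N} read
\begin{equation}\label{cl}
\begin{split}
dX&=\cA(N)X\,dt+\bar b\,\sigma\,dW,\\
\dot N&=\mu\big(X^TM(N)X-\gamma N\big),
\end{split}
\end{equation}
where $\bar b=(b,0,0)$ and $M$ is the symmetric matrix of $\Gamma$. The matrices $\cA$ and $M$ are smooth in $N$ and do not depend on $\gamma,\mu$. Moreover, $\cA$ is constant for $N\le-1$ and for $N\ge3$, and $M,M'$ are bounded.

\head{Lemma 6} If $\nu$ is small enough, the following hold for the frozen systems with $\sigma=1$.
\begin{enumerate}
\item $\cA(N)$ is Hurwitz for every $N$.
\item The stationary mean $\bar\Gamma(N)$ of $\Gamma$ is continuous and positive on $\mathbb R$.
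\item For $N\ge3$, the stationary mean of $|p-p^\circ|^2+(F-F^\circ)^2$ is at most $\varepsilon/(2\sigma_+^2)$.
\end{enumerate}

\head{Proof:} For $N\le1$ one has $u=0$ and $\dot\xi=-\xi$, so 1) follows from Lemma~1. For $N\ge1$, $\cA(N)$ depends on $\nu$ only through the term $-\nu v$ in \eqref{F}. Delete this term for the moment. If $1\le N\le2$, then $u=0$, and $\cA(N)$ is block triangular with the Hurwitz diagonal blocks
\begin{equation}\label{blocks}
A_b,\qquad -(1-\theta)I+\theta A_b,\qquad -(1-\theta)I+\theta A_Q .
\end{equation}
If $N\ge2$, it is block triangular in the coordinates $(p_b-\hat p,\zeta,\hat p)$, with diagonal blocks $A_b,A_Q,A_b$. Furthermore, $p_b-\hat p$ then moves as the auxiliary car with zero input. Thus $G_u=QG_0$ for $N\ge3$, and Lemma~5 applies.

Now restore the term $-\nu v$. By continuity and compactness of $[1,3]$, statements 1) and 3) hold for small $\nu$. Also, the stationary covariance of $X$ is bounded uniformly in $N\ge1$ and small $\nu$.

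By \eqref{pow}, \eqref{pass}, \eqref{N} and \eqref{Dval}, the function $\cE+\cU-\frac12\mu w^2$, which depends on $X$ only, has drift
\[
\tfrac12k_t\sigma^2-\nu(v^2+e^2+|\dot\xi|^2)-N\Gamma .
\]
Its drift is the same when $N$ is frozen, and stationarity gives
\begin{equation}\label{bal}
N\bar\Gamma(N)=\tfrac12k_t-\nu\,\E\big(v^2+e^2+|\dot\xi|^2\big).
\end{equation}
For small $\nu$ this proves 2) on $N\ge1$. For $N\le1$ one has $\Gamma=\varpi\,ev=\varpi\,e(\dot e+e)$, so $\bar\Gamma=\varpi\,\E e^2$. If $\E e^2$ were zero, then $e,v,\xi,\Gamma$ would all vanish, contrary to \eqref{bal}. Continuity of $\bar\Gamma$ follows from 1). \hfill$\square$

\head{Proof of Theorem 1:} Fix $\nu$ as in Lemma~6. By Lemma~6(2), a small $\gamma>0$ can be fixed such that
\begin{equation}\label{beta}
\beta=\inf_{N\le4}\big(\sigma_-^2\bar\Gamma(N)-\gamma N\big)>0 .
\end{equation}
Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $\mu\le1$, on the initial state, or on the choice of $\sigma(\cdot)$. There are four phases. Phase A proves stability. Phase B gives a moment bound that is uniform in $\mu$, although the storage spring holds energy of order $1/\mu$. Phase C shows that the strut charges itself, and Phase D estimates the error. The last two phases use the corrector method of averaging theory \cite{ps}.

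\head{Phase A} If $u\ne0$, then $N>2$ and $\theta=1$. Since $C_QA_Q^{-1}B_Q=-Q(0)=0$, equation \eqref{ze} then gives $C_Q\zeta=C_QA_Q^{-1}\dot\zeta$. The matrices \eqref{blocks} are invertible uniformly in $\theta\in[0,1]$. Solving \eqref{ph} for $\hat p$ and \eqref{ze} for $\zeta$ therefore yields
\begin{equation}\label{obs}
|u|\le C|\dot\xi|,\qquad |\xi|\le C(|\dot\xi|+|d|).
\end{equation}
Let $P_0>0$ solve the Lyapunov equation, with right side $-I$, for the car with $F=-kd-\nu v$ (Lemma~1). By \eqref{F} and \eqref{obs},
\[
\cL(p^TP_0p)\le-\tfrac12|p|^2+C(e^2+|\dot\xi|^2)+C\sigma^2 .
\]
Put $V_1=\cE+\cU+c_1p^TP_0p$, with $c_1>0$ small. From \eqref{pow}, \eqref{pass}, \eqref{Dval} and \eqref{obs},
\begin{equation}\label{V1}
\cL V_1\le C\sigma^2-c(|X|^2+N^2).
\end{equation}
The function $V_1$ is comparable to $|X|^2+N^2/\mu$. By Lemma~3 the solution exists for all time.

\head{Phase B} Let $P(N)$ solve $\cA^TP+P\cA=-I$, and put
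\[
S=X^TP(N)X,\qquad Z=1+\mu V_1 .
\]
The matrix $P$ is smooth, and $P'=0$ outside $[-1,3]$. Hence $S$ is comparable to $|X|^2$, and
\begin{equation}\label{Z}
1+c\mu S+\tfrac12N^2\le Z\le C(1+S+N^2).
\end{equation}
The coefficients of $dW$ in $dS$ and $dZ$ are bounded by $C\sqrt S$ and $C\mu\sqrt S$, respectively. For small $\mu$, \eqref{V1} and \eqref{Z} give
\begin{equation}\label{Z2}
\cL Z^2\le\mu Z(C-cS-cN^2)\le\mu(C-cZ^2).
\end{equation}
In particular, $\sup_t\E(|X|^4+N^4)<\infty$ for each fixed $\mu$. Next,
\begin{align*}
\cL S&=-|X|^2+\sigma^2\bar b^TP\bar b+\mu(\Gamma-\gamma N)X^TP'X\\
&\le C-cS+C\mu(1+S)S .
\end{align*}
Thus there is $\delta>0$ such that, for small $\mu$,
\begin{equation}\label{S}
\cL S\le C-cS\qquad\text{whenever }\mu S\le\delta .
\end{equation}

To join the local estimate \eqref{S} to the global estimate \eqref{Z2}, take a smooth nonincreasing $\chi$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Define
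\[
\psi(S)=\int_0^S s\,\chi(\mu s/\delta)\,ds .
\]
Then $0\le\psi'\le S$ and $S\psi''\le\psi'$, and $\psi'=0$ where $\mu S\ge\delta$. Consequently $\cL\psi(S)\le\psi'(S)(C-cS)$ everywhere. In the product $\psi Z^2$, the It\^o cross term is at most $C\mu\psi'ZS$. For small $\mu$ it is absorbed by $-c\psi'Z^2S$, and so
\begin{equation}\label{prod}
\cL(\psi Z^2)\le\Omega\,(C-cS),\qquad \Omega=\psi'Z^2+\mu\psi Z .
\end{equation}
If $\mu S\le\delta/2$, then $\Omega\ge\psi'=S$. If $\mu S>\delta/2$, then $\psi\ge\delta^2/(8\mu^2)$ and $Z\ge c\mu S$, so $\Omega\ge cS$. In all cases
\[
cS\le\Omega\le(S+S^2)Z^2 .
\]
Use the lower bound in \eqref{prod} when $S$ exceeds a large constant, and the upper bound otherwise. This gives $\cL(\psi Z^2)\le CZ^2-cS^2$. By \eqref{Z2}, for a large constant $C_1$ the function $V_2=(\psi+C_1/\mu)Z^2$ satisfies
\[
\cL V_2\le C-c(S^2+Z^2).
\]
Lemma~3 and \eqref{Z} now give the uniform bound
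\begin{equation}\label{mom}
\av{\,|X|^4+N^4}\le C .
\end{equation}

\head{Phase C} Let $P_\Gamma(N)$ solve $\cA^TP_\Gamma+P_\Gamma\cA=-M$. Then $\bar b^TP_\Gamma\bar b=\bar\Gamma$, and $P_\Gamma,P_\Gamma'$ are bounded. Take a smooth $\chi_1(N)\in[0,1]$, equal to $1$ for $N\le3$ and to $0$ for $N\ge4$. Put
\[
V_3=\frac1\mu\int_0^N\chi_1(s)\,ds+\chi_1(N)\,X^TP_\Gamma(N)X .
\]
The terms $\pm\chi_1\Gamma$ in its drift cancel. By \eqref{beta},
\begin{align*}
\cL V_3&=\chi_1(\sigma^2\bar\Gamma-\gamma N)+\mu(\Gamma-\gamma N)X^T(\chi_1P_\Gamma)'X\\
&\ge\beta\,\mathbf 1_{\{N\le3\}}-C\mu(1+|X|^4+N^4).
\end{align*}
The fourth moments are bounded in time. Hence the local martingale part of $V_3$ is a martingale, $\E|V_3|$ is bounded, and $\av{\cL V_3}_T\to0$. With \eqref{mom} it follows that
\begin{equation}\label{occ}
\av{\mathbf 1_{\{N\le3\}}}\le C\mu .
\end{equation}

\head{Phase D} Put $\tilde X=(X,x^\circ)$, $\tilde b=(\bar b,b^\circ)$ and $\tilde\cA=\mathrm{diag}(\cA,A^\circ)$. The error in \eqref{main} is a quadratic form $\tilde X^T\tilde M(N)\tilde X$. Let $\tilde P(N)$ solve $\tilde\cA^T\tilde P+\tilde P\tilde\cA=-\tilde M$. This matrix is smooth, and it is constant for $N\le-1$ and for $N\ge3$. For $V_4=\tilde X^T\tilde P\tilde X$,
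\[
\cL V_4\le-\tilde X^T\tilde M\tilde X+\sigma^2\tilde b^T\tilde P(N)\tilde b+C\mu(1+|\tilde X|^4).
\]
Since $A^\circ$ is Hurwitz, $\E|x^\circ|^4$ is bounded in time and $\av{|x^\circ|^4}\le C$. As before, $\av{\cL V_4}_T\to0$. By Lemma~6(3), $\sigma^2\tilde b^T\tilde P(N)\tilde b\le\varepsilon/2$ for $N\ge3$, and this quantity is bounded for all $N$. Therefore \eqref{mom} and \eqref{occ} give
\[
\av{\tilde X^T\tilde M\tilde X}\le\varepsilon/2+C\mu .
\]
A small $\mu$ proves \eqref{main}. The number of internal coordinates is at most $2+5+(n^\circ+7)$. \hfill$\square$

\subsection{Ride performance and safety analysis}
\head{Corollary 1} Let $\sigma$ be constant, and let $k,\varepsilon>0$. For every active suspension with finite indices, linear or not, there is a passive strut with static stiffness $k$ whose three indices are each at most $\varepsilon$ larger. For all $r_1,r_2>0$, the infimum of $J$ over passive struts with static stiffness $k$ is $J^*$, and 18 internal coordinates suffice.

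\head{Proof:} For the second statement, apply Theorem~1 to the optimal feedback, which has order four, and use Lemma~4.

For the first, let $\mathcal S\subset[0,\infty)^3$ be the set of triples that are componentwise at least the indices of some linear active suspension. Convex combinations of the transfer functions in Definition~1 are again admissible, so $\mathcal S$ is convex. Suppose that the given triple is not in the closure of $\mathcal S$. Then it is strictly separated from $\mathcal S$ by a linear functional with nonnegative coefficients. These can be increased slightly to positive ones and scaled to $(1,r_1,r_2)$. The given suspension would then have $J<J^*$, contrary to Lemma~4. Hence some linear active suspension is within $\varepsilon/2$ of being as good in each index. Apply Theorem~1 to it with a small error. \hfill$\square$

\smallskip
Safety limits carry over from the target as well. For any stroke limit $z_{\max}$ and any $\vartheta>0$, \eqref{main} and Chebyshev's inequality give
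\[
\av{\mathbf 1_{\{|d|>z_{\max}\}}}\le\av{\mathbf 1_{\{|d^\circ|>z_{\max}-\vartheta\}}}+\varepsilon/\vartheta^2 ,
\]
and likewise for $\tau$, which is proportional to the dynamic tyre load.

Stability does not need the nominal parameters. Phase A uses only \eqref{obs}, which is a property of the strut, and Lemma~1. Thus the same strut, installed in \eqref{car} with any positive $m_s,m_u,k_t$, satisfies $\cL V_1\le C\sigma^2-c\mu V_1$. All mean squares stay bounded, and on a flat road the equilibrium is globally exponentially stable.

\subsection{Comparison with linear passive networks}
Let $\sigma$ be constant. A \emph{linear passive suspension} is a law $F=-Y(s)v$, where $Y$ is rational and positive real, the static stiffness $k=\lim_{s\to0}sY(s)$ is positive, and $G_p,G_F$ are stable. This covers the stabilizing load-carrying networks of springs, dampers, inerters and levers. Let $J_{\rm lin}(k)$ be the infimum of $J$ at static stiffness $k$, and let $J_{\rm lin}=\inf_{k>0}J_{\rm lin}(k)$.

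\head{Theorem 2:} Let Assumptions 1 and 2 hold with constant $\sigma$, and let $r_1,r_2>0$.
\begin{enumerate}
\item $J_{\rm lin}>J^*$ if and only if \eqref{thr} holds. Otherwise $J^*$ is approached by a fixed network of at most four elements in parallel with a spring whose stiffness tends to zero.
\item $J_{\rm lin}(k)>J^*$ for every $k>0$.
\item Every linear passive suspension satisfies
\begin{equation}\label{floor}
\av{\tau^2}\ge\tfrac{3\sqrt3}8\,\sigma^2\sqrt{m_u/k_t},
\end{equation}
whereas passive struts make $\av{\tau^2}$ arbitrarily small. For fixed $r_1$, $J_{\rm lin}/J^*\to\infty$ as $r_2\to\infty$.
\end{enumerate}

\head{Proof:} Put $\omega=\sqrt{k_t/m_u}$, $\rho=m_s/m_u$ and $R=1+\rho$. Rescale time and force so that $\omega=m_s=1$. This replaces $r_i$ by $r_i/\omega^4$ and $\sigma^2$ by $\sigma^2/\omega$. The car becomes $\dot v_s=a$, $\dot v_u=-\rho a-\tau$, and so
\begin{equation}\label{inv}
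\begin{split}
s^2(s^2+1)G_d&=(Rs^2+1)G_a-s,\\
G_\tau&=s^2G_d-RG_a .
\end{split}
\end{equation}
For a law $a=-Yv$ this gives
\begin{equation}\label{GY}
G_d=\frac{-1}{s(s^2+1)+(Rs^2+1)Y},\quad G_\tau=s(s+RY)G_d .
\end{equation}

\head{Phase A} We first write any stabilizing state feedback as an admittance. Let its characteristic polynomial be $\Delta=s^4+\alpha_3s^3+\alpha_2s^2+\alpha_1s+\alpha_0$, and put $x=\alpha_2-1-R\alpha_0$. Comparison of coefficients shows that the feedback is
\[
a=-\alpha_0d-\alpha_1v_s+\frac x\rho\,\tau+\frac{\alpha_3-\alpha_1}\rho\,v_u .
\]
Substitute $v_s=a/s$, $v_u=v_s-v$ and $\tau=sv-Ra$. The result is $\mathsf m(s)a=-\mathsf n(s)v$, where
\begin{align*}
\mathsf n&=-xs^2+(\alpha_3-\alpha_1)s+\rho\alpha_0,\qquad \mathsf m=\mathsf m_1s+\mathsf m_0,\\
\mathsf m_1&=\rho+Rx,\qquad \mathsf m_0=R\alpha_1-\alpha_3 .
\end{align*}
Since $s(s^2+1)\mathsf m+(Rs^2+1)\mathsf n=\rho\Delta$, \eqref{inv} yields
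\begin{equation}\label{GK}
G_d=-\frac{\mathsf m}{\rho\Delta},\qquad G_\tau=-\frac{s(s^2+\alpha_3s+R\alpha_0)}\Delta .
\end{equation}

For the optimal feedback, the return difference identity \cite{am} reads
\[
\Delta(s)\Delta(-s)=s^4(s^2+1)^2+r_1(Rs^2+1)^2+\rho^2r_2s^4 .
\]
With $\Pi=(1+x)(R\alpha_0+x)$, its coefficients give $\alpha_0=\sqrt{r_1}$ and
\begin{gather}
\alpha_1^2=2\alpha_0(1+x),\qquad \alpha_3^2=2(R\alpha_0+x),\label{al}\\
\rho^2r_2+x^2=2(\sqrt\Pi-\sqrt{\alpha_0})^2 .\label{key}
\end{gather}
Both factors of $\Pi$ are positive by \eqref{al}, and $\Pi\ne\alpha_0$ by \eqref{key}. If $\Pi<\alpha_0$, then $\rho^2r_2<2\alpha_0$. Hence $\Pi>\alpha_0$ for large $r_2$, and by continuity of $P_*$ for every $r_2>0$. It follows that $\mathsf m_1>0$, because otherwise $1+x\le1/R$ and $\Pi<\alpha_0$. So the optimal feedback has the admittance $Y_*=\mathsf n/\mathsf m$.

If $x\le0$, then $\alpha_0<\Pi\le R\alpha_0$, and \eqref{key} gives $\rho^2r_2\le2\alpha_0(\sqrt R-1)^2$. If $x>0$, the Cauchy--Schwarz inequality gives $\sqrt\Pi\ge\sqrt{R\alpha_0}+x$, and \eqref{key} gives $\rho^2r_2>2\alpha_0(\sqrt R-1)^2$. Since $\rho=(\sqrt R-1)(\sqrt R+1)$,
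\[
x>0\iff r_2>2\sqrt{r_1}/(1+\sqrt R)^2 .
\]
In the original units this is \eqref{thr}.

\head{Phase B} Suppose $x\le0$. Division gives
\begin{equation}\label{Ystar}
Y_*=\frac{-x}{\mathsf m_1}\,s+\frac{\mathsf c\,s+\rho\alpha_0}{\mathsf m_1s+\mathsf m_0},\quad
\mathsf c=\frac{\rho\big((1+x)\alpha_3-\alpha_1\big)}{\mathsf m_1}.
\end{equation}
By \eqref{al},
\begin{align*}
R^2\alpha_1^2-\alpha_3^2&=2(R\alpha_0\mathsf m_1-x)>0,\\
(1+x)^2\alpha_3^2-\alpha_1^2&=2(1+x)(\Pi-\alpha_0)>0 .
\end{align*}
Thus $\mathsf m_0,\mathsf c>0$, and $Y_*$ is positive real. Its first term is an inerter. Its second term needs at most two dampers and one spring or inerter.

Add a parallel spring $k$, and mark the optimal transfer functions by a star. Put $\Lambda=-(Rs^2+1)G_d^*$ and $H_k=(1+k\Lambda/s)^{-1}$. By \eqref{inv} and \eqref{GY}, the new $G_d,G_a,G_\tau$ are
\[
H_kG_d^*,\qquad H_k(G_a^*-kG_d^*),\qquad H_k(G_\tau^*+RkG_d^*).
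\]
Here $\Lambda(0)>0$, and $(\Lambda-\Lambda(0))/s$ is bounded on $\mathrm{Re}\,s\ge0$. For small $k$, therefore, $\mathrm{Re}(1+k\Lambda/s)\ge\frac12$ on this half-plane. So $H_k$ is stable, $|H_k|\le2$ and $H_k(0)=0$, and the velocity transfer functions are stable too. As $k\to0$, $H_k\to1$ off the origin, and dominated convergence gives $J\to J^*$.

\head{Phase C} Conversely, let linear passive suspensions $Y_j$, with static stiffness at least $k_0\ge0$, have costs tending to $J^*$. By Lemma~4, $\|G_\eta\|\to0$. For real $s>0$,
\begin{equation}\label{pt}
|G(s)|^2\le\|G\|^2/(2s),\qquad G\in H_2 .
\end{equation}
Since $G_p-G_p^*=(sI-A_*)^{-1}BG_\eta$, it follows that $G_d(s)\to G_d^*(s)$. By \eqref{GY}, $Y_j(s)\to Y_*(s)$ at every $s>0$ with $\mathsf m(s)\ne0$. Positive realness gives $Y_j(s)\ge k_0/s$, and hence $Y_*(s)\ge k_0/s$. If $x>0$, this fails for large $s$, where $Y_*<0$. If $x\le0$ and $k_0>0$, it fails for small $s$, because $Y_*(0)$ is finite. This proves 1) and 2).

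For 3), note that $Y(s)\ge0$ and $R>1$ in \eqref{GY} imply $|G_\tau(s)|\ge s/(s^2+1)$ for $s>0$. Then \eqref{pt} at $s=\sqrt3$ gives \eqref{floor}. On the other hand, take the feedback with $\Delta=(s+L)^2(s+1/L)^2$, where $L\ge1$. By \eqref{GK}, on the imaginary axis
\[
|G_\tau|\le\frac4{|s+L|}+\frac{R}{L^2|s+1/L|},
\]
so $\|G_\tau\|\le(4+R/L)/\sqrt{2L}$. By Theorem~1, passive struts make $\av{\tau^2}$ arbitrarily small. The same feedbacks show that $J^*/r_2\to0$ as $r_2\to\infty$, whereas \eqref{floor} bounds $J_{\rm lin}/r_2$ from below. \hfill$\square$

\subsection{Comparison with the bioinspired model}
The next result shows that internal coordinates cannot be omitted from Theorem~1.

\head{Theorem 3:} Let Assumptions 1 and 2 hold with constant $\sigma$, and let $r_1,r_2>0$. There is $\varepsilon_0>0$ such that every active suspension obeying \eqref{X}, for any functions $h_1,h_2$, has $J\ge J^*+\varepsilon_0$.

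\head{Proof:} Use the units and notation of the previous proof. Let $\mathcal R$ be the reachable subspace of $(A_*,b)$. We claim that the functionals $d$, $v$ and $Kp$ are linearly independent on $\mathcal R$. Their transfer functions are $G_d^*$, $sG_d^*$ and $sY_*G_d^*$, so it suffices to show that $sY_*$ is not affine. If $x\ne0$, it grows like $s^2$. If $x=0$, then \eqref{al} gives
\[
(\alpha_3-\alpha_1)\mathsf m_0-\rho\alpha_0\mathsf m_1=-\alpha_0(\sqrt R-1)^2(R+1)\ne0 ,
\]
so $Y_*$ has a pole at $-\mathsf m_0/\mathsf m_1<0$. The claim follows.

Choose three points of $\mathcal R$ at which $(d,v,-Kp)$ equals $(0,1,0)$, $(0,2,0)$ and $(0,1,1)$. Let $\bar p^i(t)$, $i=1,2,3$, be the solutions of $\dot p=A_*p$ from these points, and put $\bar a^i=-K\bar p^i$. On some interval $[0,t_0]$ their velocities $\bar v^i$ exceed $\frac12$, so they can be parametrized by $d$. For small $l>0$, all three cross $I=[l,2l]$ before time $t_0$, and
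\begin{equation}\label{det}
\det\big[\,1,\ \bar v^i(d),\ \bar a^i(d)\,\big]_{i=1,2,3}\ne0,\qquad d\in I,
\end{equation}
because the determinant equals $1$ at $d=0$.

Let $p^*$ be the stationary optimal motion driven by the same $W$. The law of $p^*(t)$ is Gaussian with support $\mathcal R$. The later increments of $W$ are independent of $p^*(t)$ and are uniformly small on $[t,t+t_0]$ with positive probability. Hence, for every $\vartheta>0$, each of the three events
\[
\sup_{0\le s\le t_0}|p^*(t+s)-\bar p^i(s)|<\vartheta
\]
has probability at least some $\pi(\vartheta)>0$, independent of $t$.

Suppose that laws \eqref{X} have costs arbitrarily close to $J^*$. The difference $\tilde p=p-p^*$ obeys the stable equation $\dot{\tilde p}=A_*\tilde p+B\eta$. Put
\[
\Xi_t=\sup_{[t,t+t_0]}|\tilde p|^2+\int_t^{t+t_0}\eta^2\,ds .
\]
Averaging over $t$ and using Lemma~4 gives $\inf_t\E\,\Xi_t\le C(J-J^*)$, with $C$ independent of the law. By Markov's inequality, for each $\vartheta$ there are a law and a time $t$ such that $\Xi_t>\vartheta^2$ has probability less than $\pi(\vartheta)$. This one law therefore has three sample segments, on the $i$th of which $|p-\bar p^i|\le2\vartheta$ and $\int\eta^2\le\vartheta^2$.

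For small $\vartheta$, these segments cross $I$ with $v\ge\frac14$. Parametrize them by $d$. As $\vartheta\to0$, their velocities $v^i$ tend to $\bar v^i$ uniformly on $I$, and their accelerations $a^i$ tend to $\bar a^i$ in $L^2(I)$. However, \eqref{X} forces $\det[1,v^i,a^i]=0$ almost everywhere on $I$. The limit contradicts \eqref{det}. \hfill$\square$

\head{Remark 2:} A car that follows the X-shaped reference model exactly obeys \eqref{X}. Thus no tuning of rod lengths, angles, springs or joint friction lets exact tracking approach $J^*$. The controller of Ref.~\cite{hu} also feeds back the absolute body velocity. Theorem~3 concerns its reference model and makes no claim about that additional feedback.

\section{Example and discussion}
The following values are obtained from the formulas above; no simulation is involved. Take $m_s=240$\,kg, $m_u=30$\,kg and $k_t=192000$\,N/m, so that $\omega=80$\,s$^{-1}$ and $R=9$. In SI units, condition \eqref{thr} is $r_2>800\sqrt{r_1}$. For $r_1=1024$ the threshold is $r_2=25600$.

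At the threshold, $x=0$, $\alpha_0=0.005$, $\alpha_1=0.1$ and $\alpha_3=0.3$. Equation \eqref{Ystar} then gives
\[
Y_*(s)=480+\frac{4800}{s+6}.
\]
The optimal active suspension therefore has the road response of a 480\,Ns/m damper in parallel with a 4800\,N/m spring and an 800\,Ns/m damper in series. For smaller $r_2$ the optimal admittance contains an inerter. For larger $r_2$ the inertance $-x/\mathsf m_1$ is negative. No linear passive network can supply it, but the strut of Theorem~1 approximates its effect.

For $\sigma=0.05$\,m/s$^{1/2}$, \eqref{floor} shows that every linear passive suspension has an RMS dynamic tyre load above 860\,N. Passive struts have no such floor, although reducing the tyre load is paid for in body acceleration, as it is for active suspensions.

The construction has a price. The storage spring works at a stroke of order $1/\mu$ and charges at a rate of order $\mu$, so a small error calls for a long stroke and a slow start. Theorem~1 gives no guarantee on performance during this transient. The elements are massless and have no dry friction. The damper strokes supplied by Lemma~2 are smooth functions, such as cam profiles, and are not claimed to come from a simple bar linkage.

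\section{Conclusion}
The benefit of geometric nonlinearity was determined for the linear quarter-car with an undamped tyre on a Brownian road, in terms of long-run mean squares. Firstly, springs and dampers with suitable geometry match every active suspension to any accuracy, and 18 internal coordinates suffice to approach the optimum of any positively weighted cost. Secondly, this improves on all linear passive networks exactly above the threshold \eqref{thr}, and for all positive weights if the static stiffness is prescribed. Thirdly, the X-shaped model, which has no internal coordinate, cannot approach the optimum. Open problems include the least number of internal coordinates, the best error for a given storage stroke, and the extension to damped tyres and full-car models.

\appendix[Force analysis of the strut]
Put $F_w=\gamma^{-1}(\dot w-gv+\nu f^T\dot\xi)$. Equation \eqref{lag} involves the derivatives of $\cD$ with respect to velocities only. For \eqref{U} and \eqref{D}, its rows for $w$, $\xi$, $y_0$ and $d$ are
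\begin{align*}
F_w+N&=0,\\
\nu\dot\xi+\nu fF_w+\nu\xi&=0,\\
\nu\dot y_0-\nu e&=0,\\
\nu v-gF_w+kd+\nu e&=-F .
\end{align*}
The first row gives $\dot w=\Gamma-\gamma N$, which is \eqref{N}. The second gives $\dot\xi=-\xi+Nf$, which by \eqref{fg} is \eqref{ph} and \eqref{ze}. The third gives $\dot y_0=e$, so $\dot e=v-e$. The fourth, with $Ng=(\kappa-\nu)e-u$, gives the force in \eqref{F}. Substituting $F_w=-N$ and $\dot y_0=e$ into \eqref{D} gives \eqref{Dval}.

\end{document}
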